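# A Short Convergence Proof for Adaptively Iterative Reweighted Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence result of Wang, Zhang, Shi and Hu for reweighted methods in sparse optimization over a closed convex set. One argument covers both bounded weights and vanishing relaxation parameters. It uses the tangent inequality for concave functions twice, together with the convex sum rule. The theorem for bounded weights is recovered as stated. The theorem for vanishing relaxation parameters is false as stated, as an $\ell_{1/2}$ example in three variables shows. We prove it under a qualification weaker than the Slater condition that the original proof takes for granted, and we show that this qualification is the weakest possible. Without any qualification, cluster points are still stationary along all feasible directions.

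## 1 Introduction

Iteratively reweighted algorithms are a standard tool in sparse optimization [2]. They smooth a concave penalty by a relaxation parameter, linearize it, and solve the resulting weighted convex problem. The basic question about them is whether their cluster points are stationary. It is delicate when the penalty is non-Lipschitz and the relaxation parameter tends to zero, because some weights may then tend to infinity.

Several cases are well understood. M. Razaviyayn *et al.* [8, Theorem 1] give a short proof for methods that minimize successive upper bounds of a fixed objective. Their bounds must be finite and jointly continuous, which excludes infinite weights. Z. Lu [7] treats unconstrained $\ell_p$ regularization with vanishing relaxation, using a variational formula for the power function. H. Wang *et al.* [11] treat the same problem with strongly convex local models, and [10] extends that method to constraints under a cone-continuity qualification.

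For general penalties and a general closed convex set, H. Wang, F. Zhang, Y. Shi and Y. Hu [12] analyze the Adaptively Iterative Reweighted (AIR) algorithm. Their main result asserts that every cluster point satisfies a Fréchet optimality condition. It has two parts: Theorem 3 for bounded weights, and Theorem 4 for the $\ell_1$-algorithm with vanishing relaxation. There are two reasons to revisit it.

First, the proof is long. It passes through the Fréchet calculus of [6], six lemmas, and two separate arguments by contradiction.

Second, the proof of Theorem 4 has a gap. Lemma 7 of [12] asserts Slater's condition for a limit subproblem, and this can fail. It is known that multiplier rules for non-Lipschitz objectives need qualifications [4], and [10, §2.1] exhibits a global minimizer on a disc that has no multiplier. A minimizer is still Fréchet stationary, however, so that example leaves open whether Theorem 4 survives in this weaker sense. We show that it does not.

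This paper contributes the following.

- We replace the original analysis by one lemma and one theorem (Lemma 1 and Theorem 1). Their proofs are direct, use no Fréchet calculus, and together take less than a page. Theorem 3 of [12] is an immediate special case.
- We show that Theorem 4 of [12] cannot be proved as printed (Example 1). We prove its conclusion under a qualification (Q), which holds for polyhedral sets and under Slater's condition. For arbitrary closed convex sets we prove directional stationarity.
- We show that wherever (Q) fails, some admissible run of AIR converges to that point and violates the optimality condition (Theorem 2).

Several ingredients are borrowed, although we prove them here. The descent estimate and the limit subproblem, in which blocks with infinite weight are fixed at zero, come from [12]. Comparing with a fixed test point and passing to the limit is the standard step of [7, 8]. Condition (Q) is the strong conical hull intersection property of [3], whose role in convex multiplier rules is well known [5]. Directional optimality conditions for such problems are studied in [1]. The saving comes from treating finite and infinite weights in a single limit, and from obtaining the Fréchet subgradients from the same inequality that gives descent.

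### 1.1 Organization

We state the problem in §2 and the algorithm in §3. The whole convergence proof is in §4. In §5, on which the proof does not depend, we show that the qualification is necessary. We conclude in §6.

### 1.2 Notation and preliminaries

A vector $x\in\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_m}$ has blocks $x_i$, $i\in\mathcal G=\{1,\dots,m\}$. For a convex set $C$, we write $\operatorname{ri}C$ for its relative interior, and $\delta(\cdot|C)$ for the function equal to $0$ on $C$ and $+\infty$ elsewhere. The normal cone at $x\in C$ is
$$N(x|C)=\{\nu:\langle \nu,y-x\rangle\le 0\text{ for all }y\in C\}.$$
The convex subdifferential is denoted by $\partial$. The Fréchet subdifferential $\partial_F h(x)$ consists of all $z$ such that
$$h(y)\ge h(x)+\langle z,y-x\rangle+o(\|y-x\|)\quad\text{as }y\to x.$$

The only result we quote is the convex sum rule.

**Proposition 1** ([9, Theorem 23.8]). *Let $h_1,\dots,h_q$ be proper convex functions on $\mathbb R^n$. Suppose some point lies in $\operatorname{dom}h_j$ for every polyhedral $h_j$, and in $\operatorname{ri}\operatorname{dom}h_j$ for every other $h_j$. Then $\partial(\sum_j h_j)(x)=\sum_j\partial h_j(x)$ for all $x$.*

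## 2 Problem Statement

The problem studied in [12] is
$$\min_{x\in X}\ f(x)+\sum_{i\in\mathcal G}r_i(c_i(x_i)).\tag{1}$$
The following hypotheses are in force throughout.

**Assumption 1.**

1. $X\subset\mathbb R^n$ is nonempty, closed and convex.
2. $f:\mathbb R^n\to\mathbb R$ is convex, differentiable, and bounded below on $X$.
3. $r_i:[0,\infty)\to\mathbb R$ is concave, nondecreasing, and continuously differentiable on $(0,\infty)$, with $r_i(0)=0$.
4. $c_i:\mathbb R^{n_i}\to[0,\infty)$ is convex, and $c_i(u)=0$ if and only if $u=0$.

*Remark 1.* In [12], $r_i$ is also strictly increasing, even, and Fréchet subdifferentiable at $0$, the function $c_i$ is coercive, and $r_i\circ c_i$ satisfies a concavity condition. Our proof needs none of this. The examples in §5 satisfy all of these requirements when $r_i$ is extended evenly. We read the last one as concavity on each side of $0$, since a nonnegative function that is concave on the whole space is constant.

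## 3 Adaptively Iterative Reweighted Algorithm

For a relaxation vector $\epsilon\in[0,\infty)^m$, put
$$\phi_i(x_i;\epsilon_i)=r_i(c_i(x_i)+\epsilon_i),\qquad \Phi(x;\epsilon)=\sum_{i\in\mathcal G}\phi_i(x_i;\epsilon_i),$$
$$J(x;\epsilon)=f(x)+\Phi(x;\epsilon)+\delta(x|X).$$
Thus (1) is the minimization of $J_0=J(\cdot;0)$.

We set $r_i'(0)=\lim_{t\downarrow0}r_i'(t)$, which exists in $[0,+\infty]$ by monotonicity. The weights
$$w_i(x_i,\epsilon_i)=r_i'(c_i(x_i)+\epsilon_i)$$
are then continuous functions of $(x_i,\epsilon_i)$ with values in $[0,+\infty]$. A weight can be infinite only if $x_i=0$ and $\epsilon_i=0$.

**Algorithm 1** (AIR [12]). Take $x^0\in X$ and $\epsilon^0>0$. For $k=0,1,\dots$:

1. Set $w_i^k=w_i(x_i^k,\epsilon_i^k)$ and $G_k(x)=f(x)+\sum_{i\in\mathcal G}w_i^kc_i(x_i)$.
2. Take $x^{k+1}\in\arg\min_{x\in X}G_k(x)$.
3. Take $\epsilon^{k+1}$ with $0<\epsilon^{k+1}\le\epsilon^k$ componentwise.

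The $\ell_1$-algorithm is the case $c_i=\|\cdot\|_1$, and the $\ell_2$-algorithm is the case $c_i=\|\cdot\|_2^2$. Our results concern any sequence generated in this way. Under the assumptions of [12], $G_k$ is continuous and coercive on $X$, so Step 2 is always possible. By monotonicity, $\epsilon^k$ has a limit $\epsilon^*\ge0$.

## 4 Convergence Analysis

The analysis rests on the tangent inequality for a concave function:
$$r_i(s)\le r_i(t)+r_i'(t)(s-t),\qquad s\ge0,\ t>0.\tag{2}$$

### 4.1 First-order Optimality Condition

The optimality condition of [12] is
$$0\in\nabla f(x)+\partial_F\Phi(x;\epsilon)+N(x|X).\tag{3}$$
There the right side is identified with $\partial_FJ(x;\epsilon)$. Adding the defining inequalities shows that it is contained in $\partial_FJ(x;\epsilon)$, so (3) implies
$$0\in\partial_FJ(x;\epsilon).\tag{4}$$
We prove the stronger condition (3), and our counterexample violates the weaker condition (4). Both readings of [12] are therefore covered.

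Let $\mathcal A(x,\epsilon)=\{i:w_i(x_i,\epsilon_i)=+\infty\}$. The next lemma supplies all the Fréchet subgradients we need.

**Lemma 1.** *Let $x\in X$, $\epsilon\ge0$ and $\mathcal A=\mathcal A(x,\epsilon)$. Suppose $c_i$ is a norm for each $i\in\mathcal A$. If $z_i\in w_i(x_i,\epsilon_i)\,\partial c_i(x_i)$ for all $i\notin\mathcal A$, then $z\in\partial_F\Phi(x;\epsilon)$, whatever the blocks $z_i$ with $i\in\mathcal A$ are.*

*Proof.* Fix $i$, and let $u\ne x_i$ be close to $x_i$, so that $u\neq 0$. Inequality (2) with $t=c_i(u)+\epsilon_i>0$ and $s=c_i(x_i)+\epsilon_i$ gives
$$\phi_i(u;\epsilon_i)-\phi_i(x_i;\epsilon_i)\ \ge\ w_i(u,\epsilon_i)\,\big(c_i(u)-c_i(x_i)\big).\tag{5}$$
If $i\notin\mathcal A$, write $z_i=w_i(x_i,\epsilon_i)\xi$ with $\xi\in\partial c_i(x_i)$. Since the weight is nonnegative and continuous, the right side of (5) is at least
$$w_i(u,\epsilon_i)\langle\xi,u-x_i\rangle=\langle z_i,u-x_i\rangle+o(\|u-x_i\|).$$
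If $i\in\mathcal A$, then $x_i=0$, and the right side of (5) is the norm $c_i(u)$ times a factor tending to $+\infty$. It therefore exceeds $\langle z_i,u\rangle$ for small $u$. Summing over $i$ proves the claim. ∎

*Remark 2.* The lemma also holds if the sign conditions on $c_i$ are imposed only at points of $X$ and $r_i$ is extended evenly. Then $t\le0$ can occur arbitrarily near $x_i$ only if $i\notin\mathcal A$ and $c_i(x_i)=\epsilon_i=0$. In that case (5) holds with the weight $w_i(x_i,0)$, because its left side is nonnegative and its right side is nonpositive.

### 4.2 Global Convergence of the AIR Algorithm

The main theorem treats finite and infinite limiting weights together.

**Theorem 1.** *Let $x^*$ be a cluster point of a sequence generated by AIR. Put*
$$\mathcal A=\mathcal A(x^*,\epsilon^*),\qquad L=\{y\in\mathbb R^n:y_i=0\text{ for all }i\in\mathcal A\},$$
*and suppose $c_i$ is a norm for each $i\in\mathcal A$. Then there is $\nu\in N(x^*|X\cap L)$ such that*
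$$-\nabla f(x^*)-\nu+L^\perp\ \subset\ \partial_F\Phi(x^*;\epsilon^*).\tag{6}$$
*Consequently, (3) holds at $(x^*,\epsilon^*)$ whenever*
$$N(x^*|X\cap L)=N(x^*|X)+L^\perp.\tag{Q}$$

*Proof.* Write $J^k=J(x^k;\epsilon^k)$. For every $y\in X$,
$$J^{k+1}-J^k\ \le\ J(x^{k+1};\epsilon^k)-J^k\ \le\ G_k(x^{k+1})-G_k(x^k)\ \le\ G_k(y)-G_k(x^k).\tag{7}$$
The three steps use the monotonicity of $r_i$, inequality (2) at $t=c_i(x_i^k)+\epsilon_i^k$, and the definition of $x^{k+1}$. Taking $y=x^k$ shows that $J^k$ is nonincreasing. It is bounded below, so $J^{k+1}-J^k\to0$.

Now take $y\in X\cap L$. Each $i\in\mathcal A$ contributes $-w_i^kc_i(x_i^k)\le0$ to the right side of (7). Hence
$$J^{k+1}-J^k\le f(y)-f(x^k)+\sum_{i\notin\mathcal A}w_i^k\big(c_i(y_i)-c_i(x_i^k)\big).$$
Along a subsequence with $x^k\to x^*$, the remaining weights tend to the finite limits $w_i^*=w_i(x_i^*,\epsilon_i^*)$. Therefore
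$$0\le f(y)-f(x^*)+\sum_{i\notin\mathcal A}w_i^*\big(c_i(y_i)-c_i(x_i^*)\big).$$
Since $x^*\in X\cap L$, it minimizes the finite convex function $y\mapsto f(y)+\sum_{i\notin\mathcal A}w_i^*c_i(y_i)$ over $X\cap L$.

By Proposition 1 there is $\nu\in N(x^*|X\cap L)$ such that $z=-\nabla f(x^*)-\nu$ satisfies $z_i\in w_i^*\partial c_i(x_i^*)$ for all $i\notin\mathcal A$. Adding an element of $L^\perp$ to $z$ does not change these blocks, so Lemma 1 gives (6).

Under (Q), choose $\lambda\in L^\perp$ with $\nu-\lambda\in N(x^*|X)$. By (6), $-\nabla f(x^*)-(\nu-\lambda)\in\partial_F\Phi(x^*;\epsilon^*)$, which is (3). ∎

#### 4.2.1 Bounded Weights

The first part of the main result of [12] is the case in which no weight becomes infinite.

**Corollary 1** (Theorem 3 of [12]). *Suppose that for each $i\in\mathcal G$, either $\epsilon_i^*>0$ or $r_i'(0)<+\infty$. Then every cluster point of AIR satisfies (3) with $\epsilon=\epsilon^*$.*

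*Proof.* Here $\mathcal A=\emptyset$ and $L=\mathbb R^n$, so the norm hypothesis is vacuous and (Q) is trivial. ∎

#### 4.2.2 Reweighted $\ell_1$ with Vanishing $\epsilon$

The second part takes the following form.

**Corollary 2** (Theorem 4 of [12], corrected). *Let $x^*$ be a cluster point of the $\ell_1$-algorithm with $\epsilon^k\to0$, and let $L$ be as in Theorem 1.*

*(i) If (Q) holds, then $x^*$ satisfies (3) with $\epsilon=0$. Condition (Q) holds if $X$ is polyhedral, and also under Slater's condition $L\cap\operatorname{ri}X\ne\emptyset$.*

*(ii) With no qualification,*
$$\liminf_{\tau\downarrow0}\frac{J_0(x^*+\tau(y-x^*))-J_0(x^*)}{\tau}\ge0\qquad\text{for all }y\in X.$$

*Proof.* Theorem 1 applies because every $c_i$ is a norm. This gives the first claim of (i). The second is Proposition 1 applied to $\delta(\cdot|X)+\delta(\cdot|L)$.

By (6), the lower limit in (ii) is at least $\langle\lambda-\nu,y-x^*\rangle$ for every $\lambda\in L^\perp$. If $y\in L$, this is nonnegative because $\nu\in N(x^*|X\cap L)$. If $y\notin L$, a suitable $\lambda$ makes it arbitrarily large. ∎

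*Remark 3.* The norm hypothesis enters only in the case $i\in\mathcal A$ of Lemma 1. There it is enough that $\phi_i(u;0)/\|u\|\to\infty$ as $u\to0$. Hence Corollary 2 also holds for the $\ell_2$-algorithm with $r_i(t)=t^{p/2}$, $0<p<1$.

## 5 Necessity of the Qualification

We first show that (Q) cannot be omitted, and then that it cannot be weakened. All blocks in this section are scalar, and $c_i=|\cdot|$.

### 5.1 A Nonstationary Limit

The example uses the $\ell_{1/2}$ penalty, a compact set with nonempty interior, and the reduction factor $0.7$ from the experiments of [12]. Every subproblem along the run has a unique solution.

**Example 1.** *Let $n=3$, $r_i(t)=\sqrt t$, $f(x)=-1.3\,x_1$ and*
$$X=\{x\in[0,2]^3:(x_1-1)^2\le x_2+2x_3\}.$$
*Run AIR from $x^0=(1,\,0.1,\,0)$ with $\epsilon_i^k=e_k:=0.01\cdot0.7^k$. Then $x^k\to x^*=(1,0,0)$, and $0\notin\partial_FJ_0(x^*)$.*

*Proof.* Put $s_k=x_2^k+e_k$. We show by induction that
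$$1\le x_1^k\le\tfrac32,\qquad 4(x_3^k+e_k)<s_k\le\tfrac14.\tag{8}$$
This holds for $k=0$. If it holds for $k$, then $1<x_1^k+e_k<25/16$, and
$$a:=1.3-w_1^k\in(0.8,\,0.9),\qquad w_2^k=\frac1{2\sqrt{s_k}},\qquad w_3^k>2w_2^k.$$
For $x\in X$ it follows that
$$G_k(x)=-ax_1+w_2^k(x_2+2x_3)+(w_3^k-2w_2^k)x_3\ \ge\ -ax_1+w_2^k(x_1-1)^2,$$
with equality exactly when $x_3=0$ and $x_2=(x_1-1)^2$. Minimizing the last expression over $x_1$ gives the unique solution
$$x^{k+1}=\big(1+a\sqrt{s_k},\ a^2s_k,\ 0\big)\in X.$$
Thus $1\le x_1^{k+1}\le1.45$ and $s_{k+1}=a^2s_k+0.7e_k$. Since $4e_k<s_k$,
$$4e_{k+1}=2.8\,e_k<3.26\,e_k<s_{k+1}<0.985\,s_k.$$
This proves (8) for $k+1$. It also shows that $s_k\to0$, and so $x^k\to x^*$.

For $0<\tau\le1$, the point $y(\tau)=(1+\tau,\,0,\,\tau^2/2)$ lies in $X$, and
$$J_0(y(\tau))-J_0(x^*)=-1.3\,\tau+\sqrt{1+\tau}-1+\frac{\tau}{\sqrt2}\le\Big(\frac1{\sqrt2}-0.8\Big)\tau<-0.09\,\tau.$$
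Since $\|y(\tau)-x^*\|/\tau\to1$ as $\tau\downarrow0$, we conclude that $0\notin\partial_FJ_0(x^*)$. ∎

Both (3) and (4) therefore fail at $x^*$. In this example $X\cap L=\{x^*\}$ is a single boundary point of $X$, contrary to the Slater claim in [12, Lemma 7].

### 5.2 Sharpness of (Q)

A failure of (3) can be produced wherever (Q) fails. Thus no weaker hypothesis on the set and the point guarantees (3) for all admissible data.

**Theorem 2.** *Let $X$ be closed and convex, and let $x^*\in X$. Put $\mathcal A=\{i:x_i^*=0\}$ and $L=\{y:y_i=0\text{ for }i\in\mathcal A\}$, and suppose (Q) fails. Then there are $f$ and $r_i$ satisfying Assumption 1, and a run of the $\ell_1$-algorithm with $\epsilon^k\to0$ and $x^k\to x^*$, such that $\mathcal A(x^*,0)=\mathcal A$ and (3) fails at $(x^*,0)$.*

*Proof.* The inclusion $\supset$ in (Q) always holds, so there is
$$v\in N(x^*|X\cap L)\setminus\big(N(x^*|X)+L^\perp\big).$$
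Let $\sigma_i=\operatorname{sign}x_i^*$, with $\sigma_i=0$ for $i\in\mathcal A$. Define
$$f(x)=\tfrac12\|x-x^*\|_2^2-\langle v,x-x^*\rangle-\langle\sigma,x\rangle,\qquad h(x)=f(x)+\sum_{i\notin\mathcal A}|x_i|.$$
Then $h$ is strongly convex, $h(x^*)=0$, and $h(x)\ge\frac12\|x-x^*\|_2^2$ on $X\cap L$.

We first choose the iterates. Let $x^k$ be the minimizer of $h(x)+2^k\sum_{i\in\mathcal A}|x_i|$ over $X$. Let $V_k\le0$ be the minimum value, and put $s_k=\sum_{i\in\mathcal A}|x_i^k|$. Using $x^k$ as a test point for $V_{k-1}$ gives $2^{k-1}s_k\le V_k-V_{k-1}$. Hence
$$\sum_k2^ks_k<\infty.\tag{9}$$
The points $x^k$ lie in the compact set $\{h\le0\}$, and by (9) their cluster points lie in $X\cap L$. The only point in both sets is $x^*$, so $x^k\to x^*$.

We next choose penalties that generate these iterates. The numbers $t_k=\sum_{j\ge k}(s_j+4^{-j})$ decrease strictly to $0$. Take a smooth, positive, nonincreasing function $\rho$ on $(0,\infty)$ with $\rho(t_k)=2^{k+1}$ for all $k$. By (9),
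$$\int_0^{t_0}\rho\ \le\ \sum_k2^{k+2}(s_k+4^{-k})<\infty.$$
For $i\in\mathcal A$, put $r_i(t)=\int_0^t\rho$ and $\epsilon_i^k=t_k-|x_i^k|$. For $i\notin\mathcal A$, put $r_i(t)=t$ and $\epsilon_i^k=t_k$. Assumption 1 holds, and $\mathcal A(x^*,0)=\mathcal A$.

In both cases $t_{k+1}<\epsilon_i^k\le t_k$, so $\epsilon^k$ is positive and decreases to $0$. The weight $w_i^k$ equals $2^{k+1}$ for $i\in\mathcal A$ and $1$ otherwise. Therefore $x^{k+1}$ minimizes $G_k$ over $X$, and the sequence is a run of AIR.

Finally, $\nabla f(x^*)=-v-\sigma$. For $i\notin\mathcal A$, the $i$th partial derivative of $\Phi(\cdot;0)$ at $x^*$ is $\sigma_i$, so $\partial_F\Phi(x^*;0)\subset\sigma+L^\perp$. Condition (3) would give $v\in N(x^*|X)+L^\perp$, contrary to the choice of $v$. ∎

## 6 Conclusions

The stationarity of the cluster points of AIR follows from the tangent inequality and the convex sum rule. Taking the tangent at the iterate gives descent and the limit subproblem, and taking it at a nearby point gives the Fréchet subgradients. This proves the bounded-weight theorem of [12] as stated. It proves the vanishing-relaxation theorem under (Q), which can be neither removed nor weakened. Two questions are not addressed here.

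- The $\ell_2$-algorithm with vanishing relaxation and a Lipschitz penalty, such as log-sum, lies outside Theorems 3 and 4 of [12] and outside Remark 3. Which relaxation schedules make its cluster points stationary?
- Can AIR be modified so that its cluster points satisfy (4) on every closed convex set?
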